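# THE LIMITS OF PARTIAL CALMNESS FOR LINEAR-QUADRATIC BILEVEL DYNAMIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye's Kuhn–Tucker conditions for bilevel dynamic problems assume partial calmness, that is, exactness of the follower's optimality gap as a penalty. We ask whether some function of the gap is always exact. We treat cooperative problems on a finite horizon with constant linear dynamics in $R^d$, convex quadratic costs, and controls in compact boxes, assuming that directions of the follower's control which carry no weight in the follower's cost carry none in the leader's. The answer depends on the corank $\nu$ of the follower's control weight. The power $1/2$ of the gap is exact for $\nu=0$, and the power $1/(2d+1)$ is exact for $\nu=1$. Both exponents are best possible, the second for $d\ge2$. For $\nu=2$ there is a problem with rational data for which no computable gauge of the gap is exact, and partial calmness is undecidable. These negative results follow from a characterization: as functions of finitely many parameters in the initial state, the optimal values of rational problems are exactly the bounded, nonnegative, lower semicomputable functions.

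**Key words.** bilevel dynamic problems, partial calmness, exact penalty, weak sharp minimum, value function, computability

**AMS subject classifications.** 49N10, 49K40, 91A65, 03D78

## 1. Introduction

A leader and a follower steer the system

$$\dot x(t)=Ax(t)+Bu(t)+Cv(t)\quad\text{a.e. }t\in[0,T],\qquad x(0)=x_0\in R^d,$$

by measurable controls $u(t)\in U$ and $v(t)\in W$. Once the leader has announced $u$, the follower solves

$$P_2(u)\qquad \min_v\ J_2(u,v)=\int_0^T\big(x^\top Q_2x+v^\top R_{22}v\big)\,dt+x(T)^\top K_2x(T).$$

Write $V(u)$ for the value of this problem and $S(u)$ for its set of optimal controls. Ties are broken in favor of the leader, whose problem is therefore

$$P_1\qquad \min_{u,\ v\in S(u)}\ J_1(u,v)=\int_0^T\big(x^\top Q_1x+u^\top R_{11}u+v^\top R_{12}v\big)\,dt+x(T)^\top K_1x(T).$$

We denote the optimal value of $P_1$ by $\Phi(x_0)$ and the follower's optimality gap by

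$$\Delta(u,v):=J_2(u,v)-V(u).$$

Dynamic leader–follower games go back to Chen and Cruz [5]. For general nonlinear data, Ye [16] replaced the constraint $v\in S(u)$ by $\Delta=0$ and obtained a maximum principle in normal form. The constraint qualification used there is partial calmness, introduced for static problems in [17], and a uniformly weak sharp minimum is shown to imply it. The last example of [16] is linear-quadratic, with unconstrained controls and $R_{22}$ positive definite. Our problem is a time-invariant version of that example, with bounded controls and semidefinite weights. We omit the term of $J_2$ that depends on $u$ alone, since it affects neither $S$ nor $\Delta$.

Partial calmness is known to be restrictive; see [7], [10] for static problems and [11] for control problems. For static problems with subanalytic data on compact sets there is a remedy, since a fractional power of the residual is an exact penalty [9]. It is natural to look for a similar weakening of the hypothesis of [16] that holds automatically.

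A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We call $P_1$ *$\omega$-calm* at $x_0$ if, for some $\mu\ge0$,

$$J_1(u,v)+\mu\,\omega(\Delta(u,v))\ge\Phi(x_0)\qquad\text{for all controls }u,v. \tag{1}$$

For $\omega(r)=r$ this is partial calmness as defined in [16, Definition 3.1].

We work under three standing assumptions.

(A1) All matrices are constant, and $Q_i,K_i,R_{11},R_{12},R_{22}$ are symmetric and positive semidefinite.

(A2) $U$ and $W$ are nonempty products of compact intervals.

(A3) $\ker R_{22}\subset\ker R_{12}$.

Assumption (A3) holds, for example, if $R_{22}$ is definite or $R_{12}=0$. The hypotheses on the data in [16] are met after a smooth cutoff in $x$ outside a ball containing all trajectories. By a *system* we mean all the data except $x_0$. A system is *rational* if $T$, the matrix entries, and the vertices of $U$ and $W$ are rational.

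Put $\nu:=\dim\ker R_{22}$. We prove the following trichotomy.

- If $\nu=0$, every problem is $r^{1/2}$-calm, and the exponent is optimal. This case is the standard consequence of strong convexity.
- If $\nu=1$, every problem is $r^{1/(2d+1)}$-calm, and the exponent is optimal for each $d\ge2$.
- If $\nu=2$, there is one rational system for which no gauge serves all initial states. At a certain rational initial state no computable gauge serves, and no algorithm decides at which rational initial states the problem is partially calm.

The third statement extends to $\nu>2$ by adding idle controls. It is not caused by nonsmoothness of $V$. Indeed, $V$ is the squared distance from a continuous affine function of $u$ to a closed convex set in a Hilbert space, so it is convex and has a Lipschitz gradient. The statement also differs from Dolgopolik's state-constrained example [6], in which no penalty continuous in the uniform norm is exact. Every individual problem in our class does have an exact gauge (Proposition 2.1).

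Our main tool is a complete description of the possible optimal values. The closest result known to us is due to Bolte, Le, Pauwels, and Vaiter [3], who study the reduced objective of a static bilevel program. They show that polynomial data with a bounded box at the lower level give exactly the locally bounded, lower semicontinuous, semialgebraic functions. They obtain general lower semicontinuous functions from $C^\infty$ data tailored to the function. In continuous time, convex quadratic costs already give all bounded nonnegative lower semicomputable functions of a parameter. Moreover, a *single* rational system gives every lower semicontinuous function from $[0,1]$ to $[0,1]$, along suitable segments of initial states.

Two ideas in the construction are borrowed. Simulation of machines by piecewise linear motions, including simulation within bounded time, comes from the theory of hybrid systems [1], [4]. Representation of finite unions of polyhedra by a convex follower appears, for static problems, in [2]. Our model has no guards, resets, or state constraints, and its follower can enforce polyhedral conditions only approximately. The main work is to build a simulation that tolerates these errors, together with a follower of corank two that enforces it.

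Section 2 characterizes the optimal value. Section 3 derives the negative results on calmness, proves the estimates for $\nu\le1$, and ends with two examples showing that the exponents are sharp.

## 2. Characterization of the optimal value

In this section $|\cdot|$ is the maximum norm, and $r_\pm=\max(\pm r,0)$.

We use the usual notions of computable analysis [15]. A real number is *computable* if an algorithm approximates it to any requested accuracy. A function is computable if its values can be so approximated from approximations of its arguments. Rational powers and $1/\log(e+1/r)$ are examples of computable gauges. Minimizing a computable function over a rational box gives a computable function of the remaining variables.

A function $\varphi:[0,1]^p\to[0,\infty)$ is *lower semicomputable* if

$$\varphi=\sup_k r_k\mathbf 1_{O_k}$$

for a computable sequence of rationals $r_k\ge0$ and open rational boxes $O_k$. A finite-valued supremum of a computable sequence of nonnegative computable functions has this form. A subset of a unit cube is *effectively closed* if it is obtained from the cube by removing a computable sequence of open rational boxes, which may be empty.

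We also use Hoffman's bound [8]. For each matrix $M$ there is a constant $H$ such that

$$\operatorname{dist}\big(z,\{z':Mz'\le r\}\big)\le H\,|(Mz-r)_+|$$

for all $z$ and all $r$ for which the polyhedron is nonempty.

Given a gauge $\omega$, define the penalized value

$$\Phi_\mu(x_0):=\inf_{u,v}\{J_1(u,v)+\mu\,\omega(\Delta(u,v))\}.$$

Then (1) says that $\Phi_\mu(x_0)=\Phi(x_0)$, and $\mu$ may be taken to be an integer.

**PROPOSITION 2.1.** *Let $\omega$ be a gauge.*

(i) *$P_1$ has a solution, and $\Phi_\mu(x_0)\uparrow\Phi(x_0)$ as $\mu\to\infty$.*

(ii) *Each $\Phi_\mu$ is continuous.*

(iii) *If the system is rational and $\omega$ is computable, then $\Phi_\mu(x_0)$ is a computable function of $x_0$ and the integer $\mu$.*

(iv) *For each $x_0$ there is a gauge $\omega_0$ such that $P_1$ is $\omega_0$-calm at $x_0$.*

*Proof.* The sets of controls are weakly compact in $L^2$, and weak convergence of controls implies uniform convergence of trajectories. Thus $J_1$ and $J_2$ are weakly lower semicontinuous, and $S(u)\neq\emptyset$. Since $u$ enters $J_2$ only through the trajectory, $V$ is weakly continuous. Hence $\Delta$ and $\omega(\Delta)$ are weakly lower semicontinuous, and all the infima are attained.

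Minimizers for $\Phi_\mu$ satisfy $\mu\,\omega(\Delta)\le\Phi(x_0)$. Any weak cluster point of these minimizers as $\mu\to\infty$ therefore has $\Delta=0$ and $J_1\le\lim\Phi_\mu(x_0)$. This proves (i).

Both $J_1$ and $\Delta$ are locally Lipschitz in $x_0$, uniformly in the controls. This gives (ii).

For (iii), let $\Pi$ average a control over each of $N$ equal subintervals. Let $V^N(u)$ be the follower's value over step controls on this grid. The primitives of $u-\Pi u$ and $v-\Pi v$ are $O(1/N)$, so averaging either control changes the trajectory by $O(1/N)$. By Jensen's inequality it does not increase the control costs. Consequently

$$J_i(\Pi u,\Pi v)\le J_i(u,v)+\frac cN,\qquad |V(\Pi u)-V(u)|\le\frac cN,\qquad 0\le V^N(u)-V(u)\le\frac cN,$$

where $c\ge\sup J_2$ can be computed from the system and a bound on $|x_0|$. Let $\Phi^N_\mu$ be the minimum of $J_1+\mu\,\omega(J_2-V^N)$ over pairs of step controls. It involves only minimizations over rational boxes, so it is computable. The inequalities above give

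$$|\Phi_\mu^N-\Phi_\mu|\le \frac cN+\mu\max_{0\le r\le c}\big[\omega(r+2c/N)-\omega(r)\big].$$

The right side is computable and tends to zero, which proves (iii).

For (iv), form $\Phi_\mu$ with the linear gauge and set

$$\omega_0(r):=r+\inf_{\mu>0}\{\Phi(x_0)-\Phi_\mu(x_0)+\mu r\}.$$

This function is concave and increasing, and by (i) it tends to $\omega_0(0)=0$ as $r\downarrow0$. Since $J_1\ge\Phi_\mu(x_0)-\mu\Delta$ for every $\mu$, we have $J_1+\omega_0(\Delta)\ge\Phi(x_0)$. ∎

Our main theorem says that, apart from sign and boundedness, Proposition 2.1 contains the only restriction on the optimal value.

**THEOREM 2.2.** *For $\varphi:[0,1]^p\to[0,\infty)$ the following are equivalent.*

(i) *$\varphi$ is bounded and lower semicomputable.*

(ii) *There are a rational system satisfying* (A1)–(A3) *and an affine map $a\mapsto x_0(a)$ with rational coefficients such that $\Phi(x_0(a))=\varphi(a)$ for all $a\in[0,1]^p$.*

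(iii) *Statement* (ii) *holds with $\nu=2$ and with $Q_1,R_{11},R_{12}$ equal to zero.*

The proof uses three lemmas. The first describes an effectively closed set by a polyhedral recursion that tolerates geometrically decreasing errors.

**LEMMA 2.3.** *Let $Z\subset[0,1]^q$ be effectively closed. There are an integer $D$, a rational point $z^{\rm in}\in[0,1]^D$, a number $\delta>0$, and a finite union $\Gamma\subset[0,1]^q\times[0,1]^D\times[0,1]^D$ of rational polytopes with the following properties.*

(i) *If $\alpha\in Z$, there is a sequence with $z_0=z^{\rm in}$ and $(\alpha,z_n,z_{n+1})\in\Gamma$ for all $n\ge0$.*

(ii) *Suppose that $(\alpha_n,z_n,\hat z_n)\in\Gamma$ and $|z_n-\hat z_{n-1}|\le\delta4^{-n}$ for all $n\ge0$, where $\hat z_{-1}:=z^{\rm in}$. If $\alpha_n\to\alpha$, then $\alpha\in Z$.*

*Proof.* We can obtain $Z$ from the cube by removing a computable sequence of balls $\{\alpha:|\alpha-g|<\rho\}$, where $(g,\rho)\in[0,1)^{q+1}$ is dyadic. We allow $\rho=0$ and arrange that each ball of the sequence occurs infinitely often.

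Encode a ball by listing the binary digit vectors $\iota\in\{0,1\}^{q+1}$ of $(g,\rho)$, least significant first, followed by a letter $\#$. If a register $o$ starts at $0$ and each letter $\iota$ replaces $o$ by $(o+\iota)/2$, then $o=(g,\rho)$ when $\#$ is reached.

The concatenation of these codes is a computable infinite word. Since counter machines simulate Turing machines [12], this word is printed by a nonterminating program with labels $1,\dots,\Lambda$ and finitely many counters $N_i$. The program starts at label $1$ with all counters zero. Each instruction increments a counter, or tests a counter and decrements it if it is positive, or prints a letter. It then jumps to a prescribed label, which for a test depends on the outcome.

Represent a configuration by $z=(l,\kappa,o)$, where $\Lambda l$ is the label and $\kappa_i=2^{-N_i}$. Let $z^{\rm in}$ represent the initial configuration, with $o=0$. A triple $(\alpha,z,\hat z)$ in the unit cube belongs to $\Gamma$ if $\Lambda l$ is a label and, for some branch of that instruction, $\Lambda\hat l$ is the next label and the corresponding condition below holds. The remaining coordinates of $z$ and $\hat z$ must agree.

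| Branch | Condition |
|---|---|
| increment $N_i$ | $\hat\kappa_i=\kappa_i/2$ |
| test $N_i$, outcome zero | $\hat\kappa_i=\kappa_i=1$ |
| test $N_i$, outcome positive | $\kappa_i\le1/2$ and $\hat\kappa_i=2\kappa_i$ |
| print $\iota$ | $\hat o=(o+\iota)/2$ |
| print $\#$ | $\hat o=0$ and $\lvert\alpha-g\rvert\ge\rho$, where $o=(g,\rho)$ |

The set $\Gamma$ is a finite union of rational polytopes. The true run of the program proves (i).

For (ii), take $\delta=1/(5\Lambda)$, and let $N_i(n)$ be the counters of the true run at step $n$. We claim that $z_n$ has the true label and that

$$|2^{N_i(n)}\kappa_{n,i}-1|\le\delta(2-2^{-n}). \tag{2}$$

Distinct values of $l$ differ by more than $\delta$, so the claim holds for $n=0$. Suppose it holds for $n$. The right side of (2) is less than $1/2$. Hence $\kappa_{n,i}>1/2$ if $N_i(n)=0$, and $\kappa_{n,i}<1$ otherwise. The $n$th triple must therefore use the true branch. It follows that $z_{n+1}$ has the true label and that

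$$2^{N_i(n+1)}\hat\kappa_{n,i}=2^{N_i(n)}\kappa_{n,i}.$$

Since $N_i(n+1)\le n+1$, passing from $\hat z_n$ to $z_{n+1}$ adds at most $\delta2^{-n-1}$ to the error in (2). The claim follows.

If the most recent $\#$ was printed at step $n'<n$, then $o_n$ differs from its true value by at most $\delta\sum_{k>n'}4^{-k}$. This tends to zero as $n\to\infty$. Fix a ball $(g,\rho)$ of the sequence and pass to the limit along the steps that end its code. We obtain $|\alpha-g|\ge\rho$. Hence $\alpha\in Z$. ∎

Next we run the recursion in continuous time. The variable $s$ will be the time remaining, and primes denote derivatives in $s$. Fix a smooth function $\zeta$ on $[0,2]$ that equals $1$ on $[0,1]$ and vanishes near $2$.

Let $Z$ and $D$ be as in Lemma 2.3, with $q=p+1$. Consider a point $a\in[0,1]^p$, a function $h\in C^3[0,1]$, and six $C^1$ functions

$$X_j=(E_j,F_j,G_j,\hat G_j):(0,1]\to R\times R^q\times R^D\times R^D.$$

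The indices of these functions are read modulo $6$. Put $\eta(s):=(s^3a,h(s))$ and

$$\xi(s):=\big(1,s,s^2,s^3,\ \eta(s),\ (X_j(s),X_j'(s))_{j}\big). \tag{3}$$

**LEMMA 2.4.** *There are a finite union $P$ of rational polyhedral cones and constants $\varepsilon,c_0>0$ with the following properties.*

(i) *If $(a,b)\in Z$ and $h(s)=bs^3$, the $X_j$ can be chosen so that $\xi(s)\in P$ for $0<s\le1$. They extend to functions in $W^{3,\infty}(0,2)$ that vanish near $2$ and satisfy $|X_j'''|\le c_0$.*

(ii) *If $a,h,X_j$ satisfy $\operatorname{dist}(\xi(s),P)\le\varepsilon s^6$ for $0<s\le1$, then $(a,h'''(0)/6)\in Z$.*

*Proof. Step 1: definition of $P$.* Choose a smooth $\chi:R\to[0,1]$ with support $[1/8,8]$ that equals $1$ on $[1/4,4]$ and has nonzero derivative on $(1/8,1/4)\cup(4,8)$. The compact set

$$\{\sigma\in[1/8,1/4]\cup[4,8]:\ 1/2\le\chi(\sigma)/\sigma^3\le32\}$$

contains none of the points $1/8,1/4,4,8$. Hence there is a rational $\gamma>0$ with $|\chi'(\sigma)|\ge\gamma\sigma^2$ on this set.

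Regard all entries of (3) as independent coordinates, and call the first four $\pi_0,\dots,\pi_3$. Define $P$ by the following conditions, imposed for every $j$.

(C1) $X_j$ is a nonnegative multiple of a point of $\{1\}\times\Gamma$, and

$$|X_j'|\le|E_j'|,\qquad |F_j-\eta|\le|E_j-\pi_3|.$$

(C2) If $\pi_3/2<E_j<32\pi_3$ and $|E_j'|<\gamma\pi_2$, then

$$E_j'=E_{j+1}'=0,\qquad 8E_{j+1}=E_j,\qquad 8G_{j+1}=\hat G_j.$$

(C3) If $2\pi_1>\pi_0$, then $E_0=\pi_0$, $E_0'=0$, and $G_0=\pi_0z^{\rm in}$.

The hypotheses of (C2) and (C3) are strict inequalities. Thus $P$ is built by finite unions and intersections from closed rational half-spaces whose boundaries pass through the origin.

*Step 2: proof of* (i). Put $\alpha=(a,b)$, take $z_n$ from Lemma 2.3(i), and set

$$X_j(s):=\zeta(s)\sum_{n\ge0,\ n\equiv j}8^{-n}\chi(2^ns)\,(1,\alpha,z_n,z_{n+1}).$$

For fixed $j$, the supports of the summands have disjoint interiors. The derivatives of order $i\le3$ are $O(s^{3-i})$, uniformly in $\alpha$. This gives the stated regularity.

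Let $0<s\le1$. Condition (C1) holds because $\Gamma$ lies in the unit cube and $F_j-\eta=(E_j-s^3)\alpha$. Condition (C3) holds because $\chi=1$ on $[1/2,1]$.

Suppose that the hypothesis of (C2) holds at $s$. Let $n$ index the nonzero summand of $X_j$, and put $\sigma=2^ns$. Then

$$E_j/s^3=\chi(\sigma)/\sigma^3,\qquad E_j'/s^2=\chi'(\sigma)/\sigma^2.$$

The choice of $\gamma$ forces $\sigma\in[1/4,4]$, and $\sigma^{-3}>1/2$ then gives $\sigma<2$. So $\chi=1$ and $\chi'=0$ at both $\sigma$ and $2\sigma$. This yields the conclusion of (C2).

*Step 3: sampling times for* (ii). Put $\tau(s)=\varepsilon s^6$, and choose $\tilde\xi(s)\in P$ within $\tau(s)$ of $\xi(s)$. We take $\varepsilon\le\min(\delta/300,\gamma/10,1/100)$. If

$$\tfrac34s^3<E_j(s)<20s^3,\qquad |E_j'(s)|<\tfrac12\gamma s^2, \tag{4}$$

then $\tilde\xi(s)$ satisfies the hypothesis of (C2). At such an $s$ we therefore have

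$$|E_j'|,\ |E_{j+1}'|\le\tau,\qquad |8E_{j+1}-E_j|\le9\tau,\qquad |8G_{j+1}-\hat G_j|\le9\tau. \tag{5}$$

We construct times $s_0=1$ and $s_{n+1}\in[2s_n/5,3s_n/5]$ such that, with $\tau_n=\tau(s_n)$,

$$|E_n(s_n)-s_n^3|\le2\tau_n,\qquad |E_n'(s_n)|\le\tau_n. \tag{6}$$

For $n=0$ this follows from (C3). Given $s_n$, let $[\sigma,s_n]$ be the largest subinterval of $[2s_n/5,s_n]$ containing $s_n$ on which $|E_n'|\le\tau$. On this interval $|E_n-s_n^3|\le3\tau_n$, so

$$1-3\varepsilon\le E_n(s)/s^3\le\tfrac{125}{8}(1+3\varepsilon).$$

Thus (4) holds on $[\sigma,s_n]$, and by continuity also slightly to the left of $\sigma$. By (5) and maximality, $\sigma=2s_n/5$.

The ratio $E_n(s)/s^3$ exceeds $8$ at $2s_n/5$ and is less than $8$ at $3s_n/5$. Choose $s_{n+1}$ between these points with $E_n(s_{n+1})=8s_{n+1}^3$. Then (5) gives (6) for $n+1$. We also have

$$|8s_{n+1}^3-s_n^3|\le3\tau_n,\qquad s_n^3\le(27/125)^n\le4^{-n}. \tag{7}$$

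*Step 4: recovery of the recursion.* By (C1) and (6),

$$\tilde X_n(s_n)=\tilde E_n(s_n)\,(1,\alpha_n,z_n,\hat z_n),\qquad(\alpha_n,z_n,\hat z_n)\in\Gamma,$$

with $|\tilde E_n(s_n)-s_n^3|\le3\tau_n$. Condition (C3) gives $z_0=z^{\rm in}$. On $[s_{n+1},s_n]$, condition (C1) implies $|X_n'|\le|E_n'|+2\tau\le3\tau_n$. Hence

$$|X_n(s)-s_n^3(1,\alpha_n,z_n,\hat z_n)|\le7\tau_n\qquad(s_{n+1}\le s\le s_n). \tag{8}$$

At $s=s_{n+1}$, combine (7), estimate (8) for $n+1$, the last inequality in (5), and estimate (8) for $n$. The result is

$$s_n^3|z_{n+1}-\hat z_n|\le(3+56+9+7)\tau_n=75\varepsilon s_n^6.$$

Therefore $|z_{n+1}-\hat z_n|\le\delta4^{-n-1}$.

The last inequality in (C1) gives $|s_n^3\alpha_n-\eta(s_n)|\le8\tau_n$. In particular $h(s_n)/s_n^3$ is bounded. Taylor's formula then forces $h(0)=h'(0)=h''(0)=0$, and so $\alpha_n\to(a,h'''(0)/6)$. Now apply Lemma 2.3(ii). ∎

The last lemma supplies the follower. For the rest of this section $T=2$ and $s=2-t$.

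**LEMMA 2.5.** *Let $x^L$ be the state of a rational linear system driven only by $u\in U$, with initial state in a fixed bounded set. Suppose that $1,s,\dots,s^6$ are among its coordinates, and that $\xi$ and $\dot\xi$ are both rational linear functions of $x^L$. Let $P$ be a nonempty finite union of rational polyhedral cones, and let $\varepsilon>0$.*

*Then one can add states with zero initial values, a follower with rational data and $\nu=2$, and a rational linear function $\beta$ of the terminal state, without affecting $x^L$, so that the following hold for every $u$.*

(i) *If $\xi\in P$ for $0<s\le1$, then some $v\in S(u)$ has $\beta=1$.*

(ii) *If some $v\in S(u)$ has $\beta>0$, then $\operatorname{dist}(\xi,P)\le\varepsilon s^6$ for $0<s\le1$.*

*Proof.* Each cone of $P$ is the set where a minimum of finitely many rational linear forms is nonnegative. Let $\Theta$ be the maximum of these minima. Then $P=\{\Theta\ge0\}$, and Hoffman's bound gives $\operatorname{dist}(\xi,P)\le H\,\Theta(\xi)_-$. By distributivity,

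$$\Theta=\min_i\max_j\ell_{ij}$$

for finitely many rational linear forms $\ell_{ij}$. Fix an integer $K>H/\varepsilon$, and define the *signals*

$$f_{ij}:=s^6+K\ell_{ij}(\xi),\qquad f_*:=s-1.$$

Every signal $f$, and also its derivative $\dot f$, is a rational linear function of $x^L$.

Put $\bar y(s)=s^6\zeta(s)$. Choose a positive integer $L$ that bounds $|\bar y|$, $|\bar y^{(7)}|$, and all $|f|$, as well as the Lipschitz constants of $\bar y^{(7)}$ and of each $\bar y-\sum_j(f_{ij})_+$. This can be done uniformly in $u$ and the initial state.

For each signal $f$, give the follower two controls $w_f^+,w_f^-\in[0,L]$, a state $e_f$ with $\dot e_f=w_f^+-w_f^--f$, and the cost

$$I_f:=\int_0^2\big[(w_f^+)^2+(w_f^-)^2+(e_f+\dot f)^2\big]dt+(e_f-f)^2\big|_{t=2}.$$

Add controls $v_0,v_1\in[-L,L]$ and states $y,y',\dots,y^{(6)},r$ with

$$y^{(7)}=v_0,\qquad \dot r=v_1-y.$$

Finally, add slack controls $\sigma_i,\sigma_+,\sigma_-\in[0,L']$. Here $L'=(k+2)L$, and $k$ bounds the number of indices $j$. Write $w_{ij}^+$ and $w_*^+$ for the controls belonging to $f_{ij}$ and $f_*$, and set

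$$I:=\int_0^2\Big[r^2+\sum_i\Big(\sigma_i+v_1-\sum_jw_{ij}^+-Lw_*^+\Big)^2+\sum_\pm\big(\sigma_\pm\pm v_0-Lw_*^+\big)^2\Big]dt+\sum_{n=0}^5(y^{(n)})^2\big|_{t=2}.$$

Define

$$J_2:=I+\sum_fI_f,\qquad \beta:=\tfrac1{720}\,y^{(6)}\big|_{t=2}.$$

Each square involves only states or only controls, so $J_2$ has the required form. A control vector lies in $\ker R_{22}$ exactly when all $w_f^\pm$ vanish, $\sigma_i=-v_1$, and $\sigma_\pm=\mp v_0$. Thus $\nu=2$.

Since $(w_f^+)^2+(w_f^-)^2=(\dot e_f+f)^2+2w_f^+w_f^-$, the mixed terms in the integrand of $I_f$ add up to $2\,d(e_ff)/dt$. Their integral cancels the mixed terminal term, and we get

$$I_f=\int_0^2\big[\dot e_f^2+e_f^2+2w_f^+w_f^-\big]dt+e_f^2\big|_{t=2}+I_f^0,\qquad I_f^0:=\int_0^2(f^2+\dot f^2)\,dt+f^2\big|_{t=2}.$$

The follower cannot influence $I_f^0$. We have $I_f\ge I_f^0$, with equality exactly when $w_f^\pm=f_\pm$ a.e.

With this choice of the $w_f^\pm$, the follower also achieves $I=0$ by taking $v_0=v_1=0$ and the appropriate slacks. Call the resulting control $v^\circ$. It follows that $V(u)=\sum_fI_f^0$, and that $v\in S(u)$ if and only if $w_f^\pm=f_\pm$ for all $f$ and $I=0$.

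Eliminating the slacks and $v_1=y$, we see that a function $y$ with zero data at $s=2$ arises from an optimal reply exactly when $|y|\le L$ and

$$y\le\sum_j(f_{ij})_++L(s-1)_+\quad\text{for all }i, \tag{9}$$

$$|y^{(7)}|\le L(s-1)_+\quad\text{a.e.},\qquad y=y'=\dots=y^{(5)}=0\quad\text{at }s=0. \tag{10}$$

Both sides of (9) are continuous, so (9) holds at every $s$.

If $\xi\in P$ on $(0,1]$, then $\max_jf_{ij}\ge s^6$ there for each $i$. So $\bar y$ satisfies (9) and (10) on $[0,1]$, and by the choice of $L$ also on $[1,2]$. It has $\beta=1$, which proves (i).

Conversely, (10) forces $y=\beta s^6$ on $[0,1]$. If $\beta>0$ and $0<s\le1$, then (9) shows that for each $i$ some $f_{ij}$ is positive. Hence $\Theta(\xi)>-s^6/K$, and (ii) follows. ∎

*Proof of Theorem 2.2.* Clearly (iii) implies (ii). If (ii) holds, then $\varphi$ is bounded because the controls and trajectories are bounded. It is lower semicomputable by Proposition 2.1(i) and (iii), applied with $\omega(r)=r$.

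Assume (i), and choose a positive integer $M$ with $\varphi\le M^2$. The set

$$Z:=\{(a,b)\in[0,1]^{p+1}:\ \varphi(a)\le M^2b^2\}$$

is effectively closed. Indeed, if $\varphi=\sup r_k\mathbf 1_{O_k}$, it is obtained by removing the boxes $O_k\times(-1,\rho)$ with $\rho\geq0$ rational and $M^2\rho^2\le r_k$. Take $P$ and $\varepsilon$ from Lemma 2.4.

Let $x^L$ consist of

$$s^i\ (0\le i\le6),\qquad s^ia\ (0\le i\le3),\qquad X_j,\ X_j',\ X_j'',\qquad h,\ h',\ h'',\ h'''.$$

The leader's controls are the $X_j'''$ and $h^{(4)}$. Since $d/dt=-d/ds$, this is a linear system with constant integer coefficients. At $t=0$ the first two groups of coordinates equal $2^i$ and $2^ia$, and we start the others at zero. Let $U$ be a rational box large enough to produce the functions $X_j$ of Lemma 2.4(i) and the functions $h=bs^3\zeta(s)$, $0\le b\le1$.

The vector (3) and its derivative are linear functions of $x^L$, so Lemma 2.5 provides a follower. The full initial state $x_0(a)$ is affine in $a$ with rational coefficients. Define

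$$b:=\tfrac16h'''\big|_{t=2},\qquad J_1:=M^2\big(b^2+(1-\beta)^2\big). \tag{11}$$

The constant $1$ is a state coordinate. Hence $J_1$ is a positive semidefinite quadratic form in the terminal state.

Let $v\in S(u)$. If $\beta\le0$, then $J_1\ge M^2\ge\varphi(a)$. If $\beta>0$, then Lemmas 2.5(ii) and 2.4(ii) give $(a,b)\in Z$, and again $J_1\ge\varphi(a)$.

On the other hand, $(a,\sqrt{\varphi(a)}/M)\in Z$. Lemmas 2.4(i) and 2.5(i) therefore provide $u$ and $v\in S(u)$ with $b=\sqrt{\varphi(a)}/M$ and $\beta=1$. For this pair $J_1=\varphi(a)$. Thus $\Phi(x_0(a))=\varphi(a)$. ∎

One more real parameter removes the restriction to lower semicomputable functions.

**COROLLARY 2.6.** *There are a rational system with $\nu=2$ and an affine map $x_0(a_1,a_2)$ such that every lower semicontinuous $\psi:[0,1]\to[0,1]$ equals $\Phi(x_0(\cdot,a_2))$ for some $a_2\in[0,1]$.*

*Proof.* Enumerate effectively all pairs $(O_k,r_k)$, $k\ge1$, consisting of an open rational interval and a rational in $[0,1]$. Consider the intervals at stage $k$ of the ternary Cantor set whose $k$th digit is $2$, and let $D_k$ be their open $3^{-k}$-neighborhood. A point of the Cantor set lies in $D_k$ exactly when its $k$th digit is $2$.

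Apply Theorem 2.2 to $\varphi=\sup_kr_k\mathbf 1_{O_k\times D_k}$. Given $\psi$, let the $k$th ternary digit of $a_2$ be $2$ if $r_k\le\psi$ on $O_k\cap[0,1]$, and $0$ otherwise. Lower semicontinuity gives $\varphi(\cdot,a_2)=\psi$. ∎

## 3. Conditions for calmness

We begin with the consequences of Theorem 2.2 for the constraint qualification of [16]. Fix a standard enumeration of Turing machines, and let $\mathcal H\subset\{1,2,\dots\}$ be the set of indices of those that halt on the empty input.

**THEOREM 3.1.** *There is one rational system satisfying* (A1)–(A3), *with $\nu=2$, that has all of the following properties.*

(a) *At some rational initial state the optimal value is not a computable number, and $P_1$ is not $\omega$-calm for any computable gauge $\omega$.*

(b) *There is a segment of initial states such that, for every gauge $\omega$, computable or not, $P_1$ is $\omega$-calm only on a meager subset of the segment.*

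(c) *There is a computable sequence of rational initial states $x_0^N$ with the following property. If $N\notin\mathcal H$, then $\Phi(x_0^N)=0$ and $P_1$ is partially calm. If $N\in\mathcal H$, then $\Phi(x_0^N)=1$, $P_1$ is not partially calm, and there is an optimal solution at which the conclusion of* [16, Theorem 3.3] *fails for every $\mu\ge0$.*

*Proof.* Let $q_1,q_2,\dots$ be a computable enumeration of the rationals in $(0,1)$. Define three functions on $[0,1]$:

$$\varphi_1\equiv\sum_{N\in\mathcal H}2^{-N},\qquad \varphi_2(a_1)=\sum_{q_N<a_1}2^{-N},\qquad \varphi_3=\sup_{N\in\mathcal H}\mathbf 1_{(\frac34 2^{-N},\,\frac54 2^{-N})}.$$

All three are lower semicomputable and take values in $[0,1]$. The constant $\varphi_1$ is not computable, because its binary expansion determines $\mathcal H$. This is Specker's construction [14].

Let $\varphi(a_1,a_2)$ equal $\varphi_1$ for $a_2<1/3$, $\varphi_2(a_1)$ for $1/3<a_2<2/3$, $\varphi_3(a_1)$ for $a_2>2/3$, and $0$ otherwise. Take the system constructed for $\varphi$ in the proof of Theorem 2.2, with $M=1$.

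(a) The optimal value at $x_0(0,0)$ is $\varphi_1$. If (1) held there for a computable gauge, then $\varphi_1$ would equal $\Phi_\mu(x_0(0,0))$ for some integer $\mu$. By Proposition 2.1(iii) it would be computable, a contradiction.

(b) Consider the segment $x_0(a_1,1/2)$, $0\le a_1\le1$, and fix $\omega$. The parameters at which $P_1$ is $\omega$-calm form the union, over integers $\mu$, of the sets

$$\{a_1:\ \varphi_2(a_1)\le\Phi_\mu(x_0(a_1,1/2))\}.$$

Each set is closed, because $\varphi_2$ is lower semicontinuous and $\Phi_\mu$ is continuous. On each set the inequality is an equality. Since $\varphi_2$ jumps at every $q_N$, none of the sets contains an interval.

(c) Put $x_0^N=x_0(2^{-N},1)$. The optimal values are as stated. If $N\notin\mathcal H$, then (1) holds with $\mu=0$.

Let $N\in\mathcal H$. Take $u=0$ and the reply $v^\circ$ from the proof of Lemma 2.5. Then $b=\beta=0$ and $J_1=1$, so this pair is optimal. For $0<\lambda\le1$, let $v^\lambda$ be obtained from $v^\circ$ by changing only the component $v_0$, from $0$ to $\lambda\bar y^{(7)}$. The costs $I_f$ do not change, and every quantity that is squared in $I$ is proportional to $\lambda$. Hence, for some constant $c$,

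$$\Delta(0,v^\lambda)=c\lambda^2,\qquad J_1(0,v^\lambda)=(1-\lambda)^2.$$

Letting $\lambda\downarrow0$, we see that $v^\circ$ does not minimize $J_1(0,\cdot)+\mu J_2(0,\cdot)$ for any $\mu\ge0$. In particular, partial calmness fails.

Conditions (25)–(27) of [16, Theorem 3.3] are the normal maximum principle for this minimization over $v$. The dynamics are linear and the cost is convex, so these conditions are sufficient for a minimum. They therefore fail at $(0,v^\circ)$. ∎

*Remark 3.2.* The complement of $\mathcal H$ is not recursively enumerable. By (c), any sufficient condition for partial calmness that is verified by a finite, algorithmically checkable certificate must miss some partially calm instances of this one system.

Part (a) also has a local form: at that initial state, no optimal pair is an $L^2$-local minimizer of $J_1+\mu\,\omega(\Delta)$ with $\omega$ computable. Otherwise, for some integer $\mu$, the optimal value would be the minimum of this functional over the controls in a closed $L^2$ ball, with rational radius and with a pair of rational step controls as center. Averaging on a grid that refines the grid of the center preserves the ball. The step controls in the ball are the image of a rational box under a computable radial retraction. The proof of Proposition 2.1(iii) would then compute the optimal value.

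We now show that corank two is the threshold. The next theorem is a fractional-order version of the uniformly weak sharp minimum in [16, Proposition 3.4]. It needs no assumption on the switching structure of the follower's controls. From here on $|\cdot|$ is the Euclidean norm.

**THEOREM 3.3.** *Assume* (A1)–(A3) *and $\nu\le1$, and fix $x_0$. Put $\theta=1/2$ if $\nu=0$ and $\theta=1/(2d+1)$ if $\nu=1$. There is a constant $c$ such that, for all controls $u,v$, some $\bar v\in S(u)$ satisfies*

$$\|x-\bar x\|_\infty+\|R_{22}(v-\bar v)\|_2\le c\,\Delta(u,v)^\theta, \tag{12}$$

*where $x$ and $\bar x$ are the trajectories of $(u,v)$ and $(u,\bar v)$. In particular, $P_1$ is $r^\theta$-calm at $x_0$.*

The proof requires a way of correcting finitely many moments of a control by shrinking it.

**LEMMA 3.4.** *Let $L>0$. Suppose that all components of the vector function $\psi$ solve one scalar homogeneous linear differential equation of order $d$ with constant coefficients. There is a constant $c$ such that, for every measurable $\lambda:[0,T]\to[-L,L]$, some measurable $\vartheta:[0,T]\to[0,1]$ satisfies*

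$$\int_0^T\vartheta\lambda\psi\,dt=0,\qquad \|(1-\vartheta)\lambda\|_1\le c\,\Big|\int_0^T\lambda\psi\,dt\Big|^{1/d}.$$

*Proof.* If $\psi=0$ or $\lambda=0$, take $\vartheta=1$. Otherwise, discard dependent components so that the components of $\psi$ are linearly independent, and put $\Lambda=\|\lambda\|_1>0$.

For a unit vector $p$, the derivatives of $p\cdot\psi$ of orders $0,\dots,d-1$ have no common zero. By compactness and uniform continuity, there are $c_1>0$ and a finite partition of $[0,T]$, both independent of $p$, such that on each subinterval one of these derivatives has modulus at least $c_1$.

The classical sublevel estimate (see [13]) states that if $i\ge1$ and $|f^{(i)}|\ge1$ on an interval, then the set $\{|f|\le r\}$ in that interval has measure at most $C_ir^{1/i}$. Hence, for a sufficiently small $c_2>0$,

$$\operatorname{meas}\{t:|p\cdot\psi(t)|<c_2\ell^{d-1}\}\le\ell\qquad(|p|=1,\ 0<\ell\le T).$$

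Take $\ell=\Lambda/(2L)$. At least half of the integral of $|\lambda|$ comes from outside this set. Thus, for some $c_3>0$,

$$\int_0^T|\lambda|\,|p\cdot\psi|\,dt\ge c_3\Lambda^d\qquad(|p|=1).$$

The left side is the support function of the compact convex set $\{\int\kappa\lambda\psi\,dt:\|\kappa\|_\infty\le1\}$. This set therefore contains the ball of radius $c_3\Lambda^d$ about the origin.

Put $\delta=|\int\lambda\psi\,dt|/(c_3\Lambda^d)$. Then there is a function $\kappa$ with $\|\kappa\|_\infty\le\delta$ and $\int\kappa\lambda\psi\,dt=\int\lambda\psi\,dt$. Take $\vartheta=(1-\kappa)/(1+\delta)$ if $\delta\le1$, and $\vartheta=0$ otherwise. In both cases $0\le\vartheta\le1$, the moments vanish, and

$$\|(1-\vartheta)\lambda\|_1\le2\min(\delta,1)\Lambda\le2\delta^{1/d}\Lambda=2c_3^{-1/d}\Big|\int_0^T\lambda\psi\,dt\Big|^{1/d}.\qquad∎$$

*Proof of Theorem 3.3.* Constants denoted by $c$ depend only on the system and $x_0$. The gap is bounded by a constant $\Delta_0$. We may assume $\Delta=\Delta(u,v)>0$, since otherwise $\bar v=v$ will do.

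*Step 1: reduction to one direction.* Choose $v^*\in S(u)$, with trajectory $x^*$, and put $w=v-v^*$ and $e=x-x^*$. Expand the quadratic functional $J_2(u,\cdot)$ at $v^*$. The first-order term is nonnegative, so

$$\|Q_2e\|_2+\|R_{22}w\|_2+|K_2e(T)|\le c\Delta^{1/2}. \tag{13}$$

If $\nu=0$, this proves (12) with $\bar v=v^*$.

Let $\nu=1$, and let the unit vector $k$ span $\ker R_{22}$. Write the projection of $v(t)$ onto the segment $\{v'\in W:R_{22}v'=R_{22}v^*(t)\}$ as $v^*(t)+\lambda(t)k$. The function $\lambda$ is measurable and $|\lambda|\le\operatorname{diam}W$. Hoffman's bound gives $|w-\lambda k|\le c|R_{22}w|$ pointwise.

Put $b=Ck$, and let $y$ solve $\dot y=Ay+b\lambda$, $y(0)=0$. By (13),

$$\|e-y\|_\infty+\|Q_2y\|_2+|K_2y(T)|\le c\Delta^{1/2}. \tag{14}$$

*Step 2: the case where $Q_2A^ib\ne0$ for some $i\ge0$.* Let $\rho-1$ be the least such $i$. By the Cayley–Hamilton theorem, $\rho\le d$. Choose a multiple $q$ of a row of $Q_2$ with $qA^{\rho-1}b=1$, and put $z=qy$. Then

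$$\eta:=\frac{d^{\rho-1}z}{dt^{\rho-1}}=qA^{\rho-1}y,\qquad \dot\eta=qA^\rho y+\lambda.$$

In particular $|\dot\eta|\le c$.

We use the standard interpolation argument. On an interval of length $\ell\le T$ containing $t$, the function $z$ differs by at most $c\ell^\rho$ from its Taylor polynomial of degree $\rho-1$ at $t$. Equivalence of norms on polynomials, together with scaling, gives

$$|\eta(t)|\le c\big(\ell^{1/2-\rho}\|z\|_2+\ell\big).$$

Choose $\ell=T(\Delta/\Delta_0)^{1/(2\rho+1)}$. Then (14) yields $\|\eta\|_\infty\le c\Delta^{1/(2\rho+1)}$.

The function $g=y-b\eta$ satisfies $g(0)=0$ and

$$\dot g=(A-bqA^\rho)(g+b\eta).$$

Gronwall's inequality gives $\|y\|_\infty\le c\|\eta\|_\infty$. Together with (13) and (14), this proves (12) with $\bar v=v^*$.

*Step 3: the case where $Q_2A^ib=0$ for all $i\ge0$.* By the Cayley–Hamilton theorem, Lemma 3.4 applies to $\psi(t)=K_2e^{A(T-t)}b$. Here $\int\lambda\psi\,dt=K_2y(T)$. Take $\vartheta$ from that lemma and set

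$$\bar v:=v^*+\vartheta\lambda k.$$

This control takes values in $W$ by convexity. Moreover,

$$R_{22}(\bar v-v^*)=0,\qquad Q_2(\bar x-x^*)=0,\qquad K_2(\bar x(T)-x^*(T))=0.$$

Thus $J_2(u,\bar v)=J_2(u,v^*)$, and $\bar v\in S(u)$. By (14) and the lemma,

$$\|x-\bar x\|_\infty\le\|e-y\|_\infty+c\|(1-\vartheta)\lambda\|_1\le c\Delta^{1/(2d)}.$$

Since $R_{22}(v-\bar v)=R_{22}w$, estimate (12) holds in this case too.

*Step 4: calmness.* By (A3), $|R_{12}v'|\le c|R_{22}v'|$ for all vectors $v'$. Controls and trajectories are bounded, so (12) gives

$$\Phi(x_0)\le J_1(u,\bar v)\le J_1(u,v)+c\Delta^\theta.\qquad∎$$

We finish with two examples showing that neither exponent can be increased. In both, $T=1$ and $W=[-1,1]$.

*Example 1.* Let $\dot x=v$ and $x(0)=1$, with

$$J_2=\int_0^1v^2\,dt,\qquad J_1=x(1)^2.$$

Here $\nu=0$, the follower's only optimal control is $v=0$, and $\Phi=1$. For $0<h\le1$, the control $v\equiv-h$ has $\Delta=h^2$ and $J_1=(1-h)^2$. Hence $\omega$-calmness requires $\liminf_{r\downarrow0}\omega(r)/r^{1/2}>0$.

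*Example 2.* Let $d\ge2$, $U=\{1\}$, and $x(0)=(0,\dots,0,1)$. Consider

$$\dot x_i=x_{i+1}\quad(1\le i\le d-2),\qquad \dot x_{d-1}=x_d-u,\qquad \dot x_d=v,$$

$$J_2=\int_0^1x_1^2\,dt,\qquad J_1=x_d(1)^2.$$

Here $\nu=1$. The $d$th derivative of $x_1$ is $v$, and its derivatives of orders $0,\dots,d-1$ vanish at $t=0$. So the follower's only optimal control is again $v=0$, and $\Phi=1$. The control $v=-\mathbf 1_{[1-h,1]}$ gives

$$\Delta=\frac{h^{2d+1}}{(2d+1)(d!)^2},\qquad J_1=(1-h)^2.$$

Hence $\omega$-calmness requires $\liminf_{r\downarrow0}\omega(r)/r^{1/(2d+1)}>0$.

## REFERENCES

[1] E. Asarin, O. Maler, and A. Pnueli, *Reachability analysis of dynamical systems having piecewise-constant derivatives*, Theoret. Comput. Sci., 138 (1995), pp. 35–65.

[2] A. Basu, C. T. Ryan, and S. Sankaranarayanan, *Mixed-integer bilevel representability*, arXiv:1808.03865, 2018.

[3] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372, 2024.

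[4] T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, and J. Worrell, *On reachability for hybrid automata over bounded time*, arXiv:1104.5335, 2011.

[5] C. I. Chen and J. B. Cruz Jr., *Stackelberg solution for two-person games with biased information patterns*, IEEE Trans. Automat. Control, 17 (1972), pp. 791–798.

[6] M. V. Dolgopolik, *Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints*, arXiv:1909.09886, 2019.

[7] R. Henrion and T. Surowiec, *On calmness conditions in convex bilevel programming*, Appl. Anal., 90 (2011), pp. 951–970.

[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[9] Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu, *Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints*, Math. Programming, 75 (1996), pp. 19–76.

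[10] P. Mehlitz, L. I. Minchenko, and A. B. Zemkoho, *A note on partial calmness for bilevel optimization problems with linearly structured lower level*, arXiv:2003.06138, 2020.

[11] P. Mehlitz and G. Wachsmuth, *Bilevel optimal control: Existence results and stationarity conditions*, arXiv:1906.08026, 2019.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[13] K. M. Rogers, *Sharp van der Corput estimates and minimal divided differences*, Proc. Amer. Math. Soc., 133 (2005), pp. 3543–3550.

[14] E. Specker, *Nicht konstruktiv beweisbare Sätze der Analysis*, J. Symbolic Logic, 14 (1949), pp. 145–158.

[15] K. Weihrauch, *Computable Analysis: An Introduction*, Springer, Berlin, 2000.

[16] J. J. Ye, *Optimal strategies for bilevel dynamic problems*, SIAM J. Control Optim., 35 (1997), pp. 512–531.

[17] J. J. Ye and D. L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization, 33 (1995), pp. 9–27.
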